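# Thom's Gradient Conjecture for Slow Trajectories of Inertial Newton Dynamics with Constant or Large Vanishing Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how inertial dynamics, with or without Hessian damping, approach a critical point $\theta^\star$ of a real-analytic loss. The loss may be non-convex, and $\theta^\star$ may be degenerate and non-isolated. Consider the damping $\alpha/t$ of Nesterov's method, with $\alpha$ above a threshold depending on the loss and on $\theta^\star$. We prove that a trajectory converging to $\theta^\star$ either does so at a rate $O(t^{-c\alpha})$, or satisfies $t^p(\theta(t)-\theta^\star)\to w\neq0$ with $p$ in a finite set of rationals. Slow trajectories therefore do not spiral. For large $\alpha$, this covers almost every trajectory converging to an isolated minimizer with singular Hessian, and it gives accelerated rates at isolated minimizers without convexity. We prove a similar alternative for constant damping, in continuous time and for the algorithm INNA, excluding finitely many step-sizes.

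## 1 Introduction

Many algorithms for minimizing a loss $\mathcal J\colon\mathbb R^P\to\mathbb R$ are discretizations of
$$\ddot\theta+\mathsf a(t)\dot\theta+\beta\nabla^2\mathcal J(\theta)\dot\theta+\nabla\mathcal J(\theta)=0,\qquad t\ge t_0>0,\tag{1}$$
where $\beta\geq0$. For $\mathsf a(t)=\alpha>0$, this is the system DIN [1], from which the algorithm INNA [7] is derived. For $\mathsf a(t)=\alpha/t$, it is called DIN-AVD [2], and $\beta=0$ then gives the ODE of Nesterov's method [16].

Castera [6] proved that DIN and INNA almost always avoid strict saddle points under suitable assumptions, and examined how trajectories approach a minimizer $\theta^\star$. For constant damping and an invertible Hessian, he related spirals to the non-real roots of
$$\sigma^2+(\alpha+\beta\lambda)\sigma+\lambda=0,\qquad\lambda\text{ an eigenvalue of }\nabla^2\mathcal J(\theta^\star).\tag{2}$$
For the damping $\alpha/t$, he observed spirals numerically but left them outside his analysis.

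When the Hessian is singular, linearization no longer describes the trajectories. Even for the gradient flow of an analytic function, the convergence of the direction $(\theta-\theta^\star)/\|\theta-\theta^\star\|$ is Thom's gradient conjecture, proved by Kurdyka, Mostowski and Parusiński [12]. Inertial trajectories can spiral, so the question becomes: *which solutions of (1) have a limiting direction?*

The damping $\alpha/t$ is the hard case. Oscillations across the valleys of $\mathcal J$ may be underdamped at many scales, so the dynamics is not a small perturbation of a gradient flow. Moreover, the usual Lyapunov functions rely on the inequality $\langle\nabla\mathcal J(\theta),\theta-\theta^\star\rangle\ge\mathcal J(\theta)-\mathcal J(\theta^\star)$. It fails in curved valleys, such as that of $(\theta_2-\theta_1^2)^2+\theta_1^{10}$. We replace $\theta-\theta^\star$ by Lipschitz vector fields adapted to $\mathcal J$, and show that these exist for every analytic loss.

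Our main contributions, all for analytic losses, are the following:

- For DIN-AVD with $\alpha$ large enough, a solution converging to $\theta^\star$ either does so at the rate $O(t^{-c\alpha})$ or follows an exact power law along a fixed direction (Theorem 3.1).
- At an isolated minimizer with growth of order $L>2$, and for $\alpha$ large enough, the values converge at the rate $O(t^{-2L/(L-2)})$ without convexity. If the Hessian is singular, almost no solution converging to this minimizer spirals (Corollary 3.2).
- For constant damping, convergence to $\theta^\star$ is either exponential or an exact power law along a fixed direction. This holds for DIN, and for INNA outside finitely many step-sizes (Theorem 4.1).

**Related work.** Choi and Hung [8] extended [12], with exact rates, to perturbed gradient flows and to autonomous evolution equations of first and second order. Theorem 4.1 applies their approach to DIN and INNA. Directions of gradient descent at non-degenerate critical points are studied in [4]. The recent preprints [17, 18] prove non-oscillation of gradient trajectories, which is stronger than Thom's conjecture. To our knowledge, none of these works covers vanishing damping, and Theorem 3.1 is the first result of this type for it at general degenerate critical points.

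Vanishing damping in non-convex landscapes was studied in [5]. Aujol, Dossal and Rondepierre [3] obtained the rate $O(t^{-2L/(L-2)})$ for $\beta=0$ and convex losses satisfying a growth condition and an additional flatness condition. Our rescaled energy is modelled on those of [3, 16], and our use of finitely many characteristic exponents follows [12]. Lipschitz vector fields adapted to singularities go back to [14, 15]. We build ours from a selection theorem of Fefferman and Shvartsman [11].

**Organization.** Section 2 fixes the setting. Section 3 treats vanishing damping and contains the main result. Section 4 treats constant damping and INNA. Two proofs are postponed to the appendices.

## 2 Preliminaries and Definitions

Throughout, $\mathcal J$ is real-analytic and $\theta^\star$ is a critical point. In proofs we take $\theta^\star=0$ and $\mathcal J(0)=0$. We write $g=\nabla\mathcal J(\theta)$, $H=\nabla^2\mathcal J(\theta^\star)$ and $x^-=\max(-x,0)$. The orthogonal projector onto $\ker H$ is $\Pi$, and the closed unit ball is $\mathbb B$. The notation $x\asymp y$ means that $x/y$ stays between two positive constants. Along a solution, implicit constants may depend on $\alpha$, $\beta$ and the solution.

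**Definable functions.** *Definable* means globally subanalytic. For instance, the restriction of $\mathcal J$ to $\mathbb B$ is definable. We use the following standard facts [10].

Definability is preserved by first-order formulas, hence by suprema, infima and derivatives. Definable choice and curve selection hold. A definable subset of $\mathbb R$ contained in $\mathbb Q$ is finite. As $\varepsilon\to0^+$, a definable function $\varphi(\varepsilon)$ is either zero or satisfies
$$\varphi\sim K\varepsilon^q,\qquad\varepsilon\varphi'=(q+o(1))\varphi,\qquad K\ne0,\ q\in\mathbb Q.\tag{3}$$
In a definable family, $q$ takes finitely many values.

**A first-order form of DIN-AVD.** For $t>2\alpha\beta$, put $\chi=(1-\alpha\beta/t)^{1/2}$ and $v=(\dot\theta+\beta g)/\chi$. Use the new time $\int\chi\,dt=t+O(\log t)$, which we again call $t$. This change does not affect our statements. The system becomes
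$$\dot\theta=v-b(t)g,\qquad\dot v=-\frac{a(t)}t\,v-g,\qquad0\le b\le2\beta,\quad a=\alpha+O(t^{-1/2}).\tag{4}$$
The energy $E=\mathcal J(\theta)+\frac12\|v\|^2$ satisfies
$$\dot E=-\frac at\|v\|^2-b\|g\|^2.\tag{5}$$

If $\theta\to0$, then $E$ and $\frac12\|v\|^2$ have the same finite limit, and $\int\|v\|^2/t<\infty$. Hence $E$ decreases to $0$. If it reaches $0$, the solution is constant, a case that we discard.

## 3 Asymptotic Behavior of the Solutions of DIN-AVD

### 3.1 Slow Solutions Do Not Spiral

**Theorem 3.1.** *There exist $c>0$, $\alpha_0>0$ and a finite set $\mathsf P\subset\mathbb Q\cap(0,c\alpha_0)$, depending only on $\mathcal J$ and $\theta^\star$, with the following property. For $\alpha\ge\alpha_0$ and $\beta\ge0$, every solution of DIN-AVD converging to $\theta^\star$ satisfies exactly one of:*

*(a) $\|\theta(t)-\theta^\star\|=O(t^{-p})$ with $p=c\alpha$;*

*(b) $t^p(\theta(t)-\theta^\star)\to w$ for some $p\in\mathsf P$ and some non-zero $w\in\ker H$.*

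*In case (b), the curve $(\theta-\theta^\star)/\|\theta-\theta^\star\|$, defined for large $t$, has finite length. In both cases, $\mathcal J(\theta(t))-\mathcal J(\theta^\star)\le O(t^{-2p-2})$.*

We first derive the consequences for isolated local minimizers. By the Łojasiewicz inequality, each of them satisfies the growth condition below for some $L$.

**Corollary 3.2.** *Assume that $\mathcal J(\theta)-\mathcal J(\theta^\star)\ge\mu\|\theta-\theta^\star\|^L$ near $\theta^\star$, with $\mu>0$ and $L>2$. Let $\beta\geq0$, and let $\alpha$ be large enough, depending on $\mathcal J$, $\theta^\star$ and $L$. Then:*

*(i) every solution of DIN-AVD with $(\theta(t_0),\dot\theta(t_0))$ close enough to $(\theta^\star,0)$ converges to $\theta^\star$;*

*(ii) every solution converging to $\theta^\star$ satisfies*
$$\|\theta(t)-\theta^\star\|=O\big(t^{-2/(L-2)}\big),\qquad\mathcal J(\theta(t))-\mathcal J(\theta^\star)=O\big(t^{-2L/(L-2)}\big);$$

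*(iii) if $H$ is singular, the initial conditions leading to case (a) have measure zero.*

The exponents in (ii) are twice those of the gradient flow of $\|\theta\|^L$. Some lower bound on $\alpha$ is needed to exclude spirals. Indeed, for $\mathcal J=\|\theta\|^4$ on $\mathbb R^2$ and $\beta=0$, the angular momentum is proportional to $t^{-\alpha}$. For $\alpha\le1$, almost every solution thus turns infinitely many times.

*Proof of Corollary 3.2.* Item (i) is proved after Lemma 3.6 below. Take $\alpha\ge\alpha_0$ with $c\alpha>\max(4,2/(L-2))$. In case (b), the growth condition gives $t^{-pL}=O(t^{-2p-2})$. So $p\ge2/(L-2)$ in both cases, which proves (ii).

For (iii), let $\mathsf F_T$ be the set of states of (4) at time $T$ whose solution satisfies $\|\theta(t)\|\le t^{-4}$ for $t\ge T$. A solution in case (a) passes through $\mathsf F_T$ for all large integers $T$. The flow maps are diffeomorphisms onto their images, so it suffices to show that $\mathsf F_T$ is null for large $T$.

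The difference $(x,u)$ of two solutions issued from $\mathsf F_T$ satisfies
$$\dot x=u-b(H+R)x,\qquad\dot u=-\tfrac at u-(H+R)x,\qquad\|R(t)\|\le Ct^{-4}.$$
Here and below, $C$ is independent of $T$ and of the two solutions. Since $H\succeq0$, the quantity $\mathcal N=\|x\|^2/t^2+\langle Hx,x\rangle+\|u\|^2$ satisfies $\dot{\mathcal N}\le Ct^{-3}\mathcal N$. Hence $\|Rx\|\le Ct^{-3}d$, where $d=\|x(T)\|+\|u(T)\|$.

As $a\ge2$, we have $\frac d{dt}(t\|\Pi u\|)\le-\|\Pi u\|+t\|Rx\|$. Integrating and using $x\to0$ gives
$$\|\Pi x(T)\|\le\int_T^\infty\big(\|\Pi u\|+b\|Rx\|\big)\le T\|u(T)\|+Cd/T.$$
For large $T$, it follows that $\mathsf F_T$ lies in a Lipschitz graph of codimension $\dim\ker H\ge1$. ∎

### 3.2 Lipschitz Fields Adapted to the Loss

Our main tool reduces the construction of a Lipschitz field to boundedly many points.

**Theorem 3.3** (Fefferman and Shvartsman [11])**.** *There are $N$ and $\Gamma\ge1$, depending only on $P$, with the following property. Let a non-empty compact convex set $\mathsf K(x)\subset\mathbb R^P$ be given for each point $x$ of a metric space. Suppose that on every subset of at most $N$ points there is a $1$-Lipschitz map $\zeta$ with $\zeta(x)\in\mathsf K(x)$. Then there is such a map on the whole space with Lipschitz constant $\Gamma$.*

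We also need a version of (3) in two variables $(\varepsilon,e)\in(0,1)^2$, which will represent a length and an energy level. For a finite set $\Lambda\subset\mathbb Q_{>0}$, the curves $e=\varepsilon^l$, $l\in\Lambda$, cut the square into *sectors*. Put
$$\varrho_\Lambda(\varepsilon,e)=\max\Big\{\varepsilon,\ e,\ \max_{l\in\Lambda}\min\big(e/\varepsilon^l,\ \varepsilon^l/e\big)\Big\},\qquad D_1=\varepsilon\partial_\varepsilon,\qquad D_2=e\partial_e.$$
Thus $\varrho_\Lambda$ is small when $\varepsilon$ and $e$ are small and $e$ is far from every $\varepsilon^l$ in ratio.

**Lemma 3.4.** *For a definable family of functions on $(0,1)^2$, there are a finite set $\Lambda\subset\mathbb Q_{>0}$ and a number $M$ with the following property. For each member $\varphi$ and each sector, as $\varrho_\Lambda\to0$ in that sector, either $\varphi=0$, or $\varphi$ is $C^1$ and*
$$\varphi\sim K\varepsilon^{q_1}e^{q_2},\qquad D_j\varphi=(q_j+o(1))\varphi\quad(j=1,2),\tag{6}$$
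*with $K\ne0$ and $|q_j|<M$. Moreover, any bounded function of the form (6) converges and satisfies $D_j\varphi\to0$.*

This follows from the subanalytic preparation theorem; see Appendix A. The conclusion persists when $\Lambda$ is enlarged, so we may apply the lemma to finitely many families at once.

Let $U(\varepsilon,y)$ be definable on $(0,1)\times\mathbb B$ and $C^1$ on a neighborhood of this set. Write $\nabla U$ for its gradient in $y$, and set
$$\Omega(\varepsilon,e)=\{(\varepsilon',y)\in[\varepsilon/4,\varepsilon]\times\mathbb B:\ U(\varepsilon',y)\le e\}.$$
A *$(C,\eta)$-field* on a subset of $\Omega(\varepsilon,e)$ is an $\mathbb R^P$-valued map $\zeta$ such that
$$\|\zeta\|\le\eta,\qquad\|\zeta(\varepsilon_1,y_1)-\zeta(\varepsilon_2,y_2)\|\le C\|y_1-y_2\|+\eta|\varepsilon_1-\varepsilon_2|/\varepsilon.$$

**Proposition 3.5.** *There are $C,\kappa>0$ and a finite set $\Lambda\subset\mathbb Q_{>0}$, depending only on $U$, such that:*

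*(i) if $\varrho=\varrho_\Lambda(\varepsilon,e)$ is small enough, there is a $(C,\varrho^\kappa)$-field on $\Omega(\varepsilon,e)$ with*
$$\langle\zeta,\nabla U\rangle\ge U-e/4-CU^-;\tag{7}$$

*(ii) if $\varepsilon$ is small enough, there is a $(C,\varepsilon^\kappa)$-field on $\Omega(\varepsilon,1)$ with $D_1U+\langle\zeta,\nabla U\rangle\ge-\varepsilon^\kappa$.*

The field in (i) substitutes for convexity. The field in (ii) follows the motion of the valleys of $U$ as $\varepsilon$ varies. In both cases, the field becomes small while its Lipschitz constant stays bounded.

*Proof.* (i) Treat $C>0$ as a parameter. Define the *cost* of an $N$-tuple of points of $\Omega(\varepsilon,e)$ as the infimum of the $\eta\in(0,1]$ for which these points carry a $(C,\eta)$-field satisfying (7). The cost is $1$ if there is no such $\eta$. Let $\eta_C(\varepsilon,e)$ be the supremum of the costs, with $\eta_C=0$ if $\Omega(\varepsilon,e)$ is empty. This function is definable.

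By definable choice, select a tuple $(\varepsilon_i,y_i)_{i\le N}$, depending definably on $(C,\varepsilon,e)$, of cost at least $\eta_C/2$. Where $\Omega(\varepsilon,e)$ is empty, set $(\varepsilon_i,y_i)=(\varepsilon,0)$. Put $u_i=U(\varepsilon_i,y_i)$.

Apply Lemma 3.4 to $\eta_C$, $u_i$, $\varepsilon_i$, $\varepsilon_i-\varepsilon_j$ and the coordinates of $y_i$ and $y_i-y_j$. The resulting $\Lambda$ and $M$ do not depend on $C$, so we may now fix $C=M+1$.

We claim that $\eta_C\to0$ as $\varrho\to0$. Consider a sector where $\eta_C$ is not eventually zero. Since $\varepsilon_i\asymp\varepsilon$ and $y_i$ is bounded,
$$D_1\varepsilon_i\sim\varepsilon_i,\qquad D_2\varepsilon_i=o(\varepsilon),\qquad D_1y_i\to0,\qquad D_2y_i\to0.$$
For $D\in\{D_1,D_2\}$ and small $\varrho$, we also have
$$\|D(y_i-y_j)\|\le M\|y_i-y_j\|,\qquad|D(\varepsilon_i-\varepsilon_j)|\le M|\varepsilon_i-\varepsilon_j|.$$
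Therefore the numbers $k_i=D_2\varepsilon_i/D_1\varepsilon_i$ tend to $0$, and $|k_i-k_j|=O(|\varepsilon_i-\varepsilon_j|/\varepsilon)$.

Define $\zeta_i=D_2y_i-k_iD_1y_i$. Then $\zeta_i\to0$, and
$$\|\zeta_i-\zeta_j\|\le M(1+|k_i|)\|y_i-y_j\|+|k_i-k_j|\,\|D_1y_j\|\le C\|y_i-y_j\|+o(1)\frac{|\varepsilon_i-\varepsilon_j|}\varepsilon.$$
Since $(D_2-k_iD_1)\varepsilon_i=0$, the chain rule gives
$$\langle\zeta_i,\nabla U(\varepsilon_i,y_i)\rangle=D_2u_i-k_iD_1u_i.$$
If $u_i>0$, then $u_i/e$ is bounded and of the form (6), so the right-hand side is $u_i+o(e)$. If $u_i\le0$, the right-hand side is at least $-Cu_i^-$. Thus (7) holds on the tuple. Its cost tends to $0$, which proves the claim.

Applying (3) to $x\mapsto\sup\{\eta_C:\varrho\le x\}$ gives $\kappa>0$ such that $\eta_C<\varrho^{2\kappa}$ for small $\varrho$. Equip $\Omega(\varepsilon,e)$ with the metric $C\|y_1-y_2\|+\varrho^{2\kappa}|\varepsilon_1-\varepsilon_2|/\varepsilon$. At each point, the vectors of norm at most $\varrho^{2\kappa}$ that satisfy (7) form a non-empty compact convex set. Theorem 3.3 yields a $(\Gamma C,\Gamma\varrho^{2\kappa})$-field satisfying (7) on all of $\Omega(\varepsilon,e)$. This proves (i), with $\Gamma C$ in place of $C$.

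(ii) Define the cost in the same way on $\Omega(\varepsilon,1)$, replacing (7) by $D_1U+\langle\zeta,\nabla U\rangle\ge-\eta$. The selected tuple now depends only on $(C,\varepsilon)$, and (3) replaces Lemma 3.4. Again fix $C=M+1$.

The numbers $k_i=D_1\varepsilon_i/\varepsilon_i$ tend to $1$, and $|k_i-k_j|=O(|\varepsilon_i-\varepsilon_j|/\varepsilon)$. As before, $\zeta_i=D_1y_i/k_i$ is a $(C,o(1))$-field on the tuple. At $(\varepsilon_i,y_i)$,
$$D_1U+\langle\zeta_i,\nabla U\rangle=D_1u_i/k_i.$$
If $u_i$ is bounded, this tends to $0$. Otherwise $u_i\to-\infty$, because $u_i\le1$, and then (3) gives $D_1u_i>0$. So the cost tends to $0$, and we conclude as in (i). ∎

### 3.3 Proof of Theorem 3.1

#### 3.3.1 Choice of the Constants

Apply Proposition 3.5(i) twice. First take $U=\mathcal J(y)$, with $\varepsilon$ a large power of $e$, so that $\varrho=e$. Then take $U=\mathcal J(\varepsilon y)$, call the resulting set $\Lambda_0$, and use the field $\theta\mapsto\varepsilon\zeta(\varepsilon,\theta/\varepsilon)$. We obtain $C_0\ge1$, $\kappa\in(0,1/2)$ and $C_0$-Lipschitz fields satisfying
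$$\langle\zeta,\nabla\mathcal J\rangle\ge\mathcal J-e/4-C_0\mathcal J^-\tag{8}$$
in each of the following situations:

- **(F1)** on $\{\theta\in\mathbb B:\mathcal J\le e\}$, with $\|\zeta\|\le e^\kappa$, when $e$ is small;
- **(F2)** on $\{\|\theta\|\le\varepsilon:\mathcal J\le e\}$, with $\|\zeta\|\le\varepsilon\varrho^\kappa$, when $\varrho=\varrho_{\Lambda_0}(\varepsilon,e)$ is small.

Set
$$\mathsf P=\Big\{\frac2{l-2}:l\in\Lambda_0,\ l>2\Big\},\qquad p_0=\frac{2\kappa}{1-2\kappa},\qquad c=\frac1{800C_0}.$$
For $l\in\Lambda_0$, let $C_l$ be the constant of Proposition 3.5(ii) for $U=\varepsilon^{-l}\mathcal J(\varepsilon y)$. Choose $\alpha_0$ so that $c\alpha_0$ exceeds $4$, $p_0$ and every element of $\mathsf P$, and so that
$$\alpha_0\ge2+2p+pC_l\qquad\text{for each }p=2/(l-2)\in\mathsf P.\tag{9}$$
Fix $\alpha\ge\alpha_0$ and put $h=1/(4c\alpha)<1/16$.

#### 3.3.2 Dissipation over a Time Window

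**Lemma 3.6.** *There is $\eta>0$ such that the following holds for large $T$. Consider a solution of (4) with $E\ge0$, and put $e=E(T)$ and $I=[T,(1+h)T]$. Suppose that a $C_0$-Lipschitz field satisfies (8) and $\|\zeta\|\le\eta T\sqrt e$ on $\theta(I)$. Then $E((1+h)T)\le e/2$.*

*Proof.* For large $T$, (5) gives
$$\int_I\|v\|^2\le\frac{4Te}\alpha,\qquad\int_Ib\|g\|^2\le e,\qquad\int_I\big(\|v\|+\|\dot\theta\|\big)=O(T\sqrt e).\tag{10}$$
Let $\phi$ be the tent function on $I$ with integral $1$. Then $\phi\le2/(hT)$ and $\dot\phi=O(T^{-2})$. Substituting $g=-\dot v-av/t$ and integrating by parts,
$$\int\phi\langle\zeta,g\rangle\le\int\Big(\dot\phi-\frac at\phi\Big)\langle\zeta,v\rangle+C_0\int\phi\|\dot\theta\|\|v\|\le K\eta e+2C_0\int\phi\|v\|^2+O(e/T),$$
where $K$ depends only on $\alpha$ and $h$.

Since $E\ge0$, we have $\mathcal J^-\le\|v\|^2/2$. So (8) gives $E\le\langle\zeta,g\rangle+e/4+C_0\|v\|^2$. Therefore$$E((1+h)T)\le\int\phi E\le\frac e4+\frac{24C_0}{\alpha h}e+K\eta e+O(e/T).$$
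Here $24C_0/(\alpha h)<1/8$, so $\eta=1/(10K)$ works. ∎

This proves Corollary 3.2(i). A solution starting close to $(0,0)$ has small energy at a given large time. It then stays near $0$, with $E\ge0$. If $E$ had a positive limit, (F1) and Lemma 3.6 would halve it on every late window. So $E\to0$, and hence $\theta\to0$.

#### 3.3.3 Selection of the Exponent

From now on, $\theta\to0$. For a large $T$, set
$$t_n=(1+h)^nT,\qquad e_n=E(t_n),\qquad\rho_n=t_n\sqrt{e_n}.$$
By (10),
$$\sup_{t\ge t_n}\|\theta(t)\|=O\Big(\sum_{j\ge n}\rho_j\Big).\tag{11}$$
Call $n$ *fast* if $e_{n+1}\le e_n/2$, and *slow* otherwise. For $0\le q\le c\alpha$ we have $(1+h)^{1+q}\le\sqrt2$. Hence:

$(\ast)$ *The sequence $\rho_nt_n^q$ does not increase at a fast index, and grows by a factor at most $\sqrt2$ at any index.*

If only finitely many indices are slow, then $\rho_n=O(t_n^{-c\alpha})$. By (11) and $\mathcal J\le E$, we obtain case (a) and its bound on $\mathcal J$. Assume henceforth that infinitely many indices are slow.

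At a large slow index, (F1) and Lemma 3.6 give $\eta\rho_n<e_n^\kappa$, which implies $\rho_n=O(t_n^{-p_0})$. By $(\ast)$, this bound holds for all $n$. Put $q=p_0/2$ and $\mu_n=\rho_nt_n^q$, so that $\mu_n\to0$.

Call $n$ a *record* if $\mu_n\ge\mu_j$ for all $j\ge n$. Call $n$ *critical* if $n$ is slow and $n+1$ is a record. There are infinitely many records. By $(\ast)$, a fast index just before a record is itself a record. So the last slow index before a record is critical, and there are infinitely many critical indices.

At a critical index, (11) gives $\|\theta\|\le K\rho_n$ on $[t_n,t_{n+1}]$, with $K$ independent of $n$. Since $n$ is slow, (F2) and Lemma 3.6 show that $\varrho_{\Lambda_0}(K\rho_n,e_n)$ is bounded away from $0$. As $\rho_n$ and $e_n$ tend to $0$, every large critical $n$ satisfies $e_n\asymp\rho_n^l$ for some $l\in\Lambda_0$. Because $e_n=\rho_n^2/t_n^2$, this forces
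$$l>2,\qquad\rho_n\asymp t_n^{-2/(l-2)}.$$

Let $p=2/(l-2)$ be the smallest exponent that occurs for infinitely many critical indices. Then $p\ge p_0>q$, and $\rho_nt_n^p$ is bounded over the critical indices.

It is in fact bounded over all indices. Given a large $j$, let $j'\ge j$ maximize $\mu$ on $[j,\infty)$, and let $n$ be the last slow index before $j'$. Then $n$ is critical, and by $(\ast)$,
$$\rho_jt_j^p=\mu_jt_j^{p-q}\le\mu_{j'}t_{j'}^{p-q}=\rho_{j'}t_{j'}^p\le\sqrt2\,\rho_nt_n^p.$$
Together with (11), this gives
$$\theta=O(t^{-p}),\qquad E=O(t^{-2p-2})=O(t^{-pl}).\tag{12}$$

#### 3.3.4 A Lyapunov Function in Rescaled Variables

Let $U=\varepsilon^{-l}\mathcal J(\varepsilon y)$, and set
$$s=\log t,\qquad\varepsilon=Rt^{-p},\qquad y=\theta/\varepsilon,\qquad z=py+tv/\varepsilon.$$
By (12), we can choose $R$ so large that $y\in\mathbb B$ and $U(\varepsilon,y)\le1$ for large $t$. Put
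$$m=R^{l-2}=t^2\varepsilon^{l-2},\qquad k=\alpha-1-2p,\qquad V=mU-\tfrac12p(\alpha-1-p)\|y\|^2.$$
Write primes for $d/ds$, and let $\tilde b=b/t$. Then (4) becomes
$$y'=z-\tilde b\nabla V+O(\tilde b),\qquad z'=-kz-\nabla V+O\big(\tilde b\|\nabla V\|+t^{-1/2}(1+\|z\|)\big).\tag{13}$$
Let $Q=\|z\|^2+\tilde b\|\nabla V\|^2$. Note that $\|y'\|=O(\sqrt Q+1/t)$.

Take the fields of Proposition 3.5(ii) on the sets $\Omega(2^{-j},1)$, and combine them with a translation-invariant partition of unity in $\log\varepsilon$. Along the solution, this gives a locally Lipschitz $\zeta(s)$ and some $\delta\in(0,1/2)$ with
$$\|\zeta\|=O(t^{-\delta}),\qquad\|\zeta'\|\le C_l\|y'\|+O(t^{-\delta}),\qquad D_1U+\langle\zeta,\nabla U\rangle\ge-O(t^{-\delta}).$$
Since $\partial_sV=-pmD_1U$ at fixed $y$, we get $\partial_sV-p\langle\zeta,\nabla V\rangle\le O(t^{-\delta})$.

Define
$$\mathcal E=V+\tfrac12\|z\|^2+p\langle\zeta,z\rangle.$$
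By (13), almost everywhere,
$$\mathcal E'\le-(k-pC_l)\|z\|^2-\tilde b\|\nabla V\|^2+O\big(\tilde b\|\nabla V\|(1+\|z\|)+t^{-\delta}(1+\|z\|^2)\big).$$
We have $k-pC_l\ge1$ by (9), and $\tilde b=O(1/t)$. Young's inequality therefore gives, for large $t$,
$$\mathcal E'\le-Q/2+O(t^{-\delta}).\tag{14}$$

So $\mathcal E$ has a limit $\mathcal E_\infty\in[-\infty,\infty)$, and we check that it is finite. The inequality
$$mU+\tfrac12\|z-py\|^2=t^2E/\varepsilon^2\ge0$$
implies $\mathcal E\ge-O(1+\|z\|)$. If $\mathcal E\to-\infty$, then (14) gives $\mathcal E'\le-c'\mathcal E^2$ eventually, for some $c'>0$. This is impossible on a half-line.

#### 3.3.5 Convergence of the Rescaled Solution

Apply Proposition 3.5(i) to the definable function $W=V-\mathcal E_\infty$ of $(\varepsilon,y)$. Call the resulting data $C'$, $\kappa'\le1/2$ and $\Lambda'$. They may depend on the solution, since they will not be compared with $\alpha$. Choose $0<\nu<\delta$ with $2\nu<p\min(\Lambda'\cup\{1\})$, and set
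$$F=\mathcal E-\mathcal E_\infty+t^{-\nu}.$$
For large $t$, (14) gives $F'\le-Q/2-\nu t^{-\nu}/2$. Since $F\to0$, we deduce that
$$F\ge t^{-\nu}/2,\qquad F-\|z\|^2-2t^{-\nu}\le W\le F.\tag{15}$$

Consider a late window $I=[s,s+1/p]$. Put $e=F(s)$ and $\Delta=F(s)-F(s+1/p)$, so that $\int_IQ\le2\Delta$. By (15) and the choice of $\nu$, we have $\varrho_{\Lambda'}(\varepsilon(s),e)=e$. On $I$, the point $(\varepsilon,y)$ stays in the set $\Omega(\varepsilon(s),e)$ associated with $W$.

Let $\xi$ be the field of Proposition 3.5(i) evaluated along the solution. It satisfies
$$\|\xi\|\le e^{\kappa'},\qquad\|\xi'\|\le C'\|y'\|+pe^{\kappa'}.$$
Let $\phi$ be the tent function on $I$ with integral $1$. Expressing $\nabla V$ through the second equation of (13) and integrating by parts gives
$$\int\phi\langle\xi,\nabla V\rangle=O\big(\Delta+e^{\kappa'}\sqrt\Delta+t^{-1/2}\big).$$
On the other hand, (7) and (15) give
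$$\int\phi\langle\xi,\nabla V\rangle\ge\tfrac34e-O(\Delta+t^{-\nu}).$$
Since $\Delta\le e\le1$ and $\kappa'\le1/2$, we have $\Delta\le e^{\kappa'}\sqrt\Delta$. Thus, with $K$ independent of the window,
$$e\le K\big(e^{\kappa'}\sqrt\Delta+t^{-\nu}\big).$$

If $e\le2Kt^{-\nu}$, then $\sqrt\Delta=O(t^{-\nu/2})$. Otherwise $e^{1-\kappa'}\le2K\sqrt\Delta$, and by concavity,
$$\sqrt\Delta\le2K\Delta\,e^{\kappa'-1}\le\frac{2K}{\kappa'}\Big(F(s)^{\kappa'}-F(s+1/p)^{\kappa'}\Big).$$
Both bounds are summable over consecutive windows. Since $\int_I\|y'\|=O(\sqrt\Delta+1/t)$, the curve $y$ has finite length. In particular, $t^p\theta=Ry$ converges to some $w$.

Suppose that $w=0$. Along the critical indices with $\rho_n\asymp t_n^{-p}$, choose $\varepsilon_n\ge\sup_{[t_n,t_{n+1}]}\|\theta\|$ such that $1/\log t_n\le\varepsilon_nt_n^p\to0$. As $e_n\asymp t_n^{-pl}$, we get $\varrho_{\Lambda_0}(\varepsilon_n,e_n)\to0$. Then (F2) provides fields of size $o(\rho_n)$, and Lemma 3.6 shows that these indices are eventually fast. This contradiction proves $w\ne0$. Hence $\theta/\|\theta\|=y/\|y\|$ has finite length.

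Finally, take the tent function of Lemma 3.6 on $[T,(1+h)T]$. By (10) and (12),
$$\int\phi g=\int\Big(\dot\phi-\frac at\phi\Big)v=O(T^{-p-2}).$$
Since $g=t^{-p}(Hw+o(1))$, this forces $Hw=0$. The bound on $\mathcal J$ follows from (12), and (a) fails because $p<c\alpha$. ∎

## 4 Asymptotic Behavior of DIN and INNA with Constant Damping

Let now $\mathsf a(t)=\alpha>0$ and $v=\dot\theta+\beta g$. For the state $Z=(\theta,v)$, DIN reads $\dot Z=X(Z)$ and INNA reads $Z_{k+1}=Z_k+\gamma X(Z_k)$, where $\gamma>0$ and
$$X(\theta,v)=\big(v-\beta g,\ -\alpha(v-\beta g)-g\big).$$
For $\beta>0$, the substitution $\psi=(1-\alpha\beta)\theta-\beta v$ gives the form used in [6, 7]. INNA includes gradient descent ($\alpha\beta=1$, $v_0=0$) and the heavy-ball method ($\beta=\gamma$). The eigenvalues of $DX(\theta^\star,0)$ are the roots of (2).

**Theorem 4.1.** *There is a finite set $\mathsf Q\subset\mathbb Q_{>0}$, depending only on $\mathcal J$ and $\theta^\star$, such that the following holds for all $\alpha>0$ and $\beta\ge0$.*

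*(i) A solution of DIN converging to $\theta^\star$ either converges exponentially fast, or satisfies $t^q(\theta(t)-\theta^\star)\to w$ for some $q\in\mathsf Q$ and some non-zero $w\in\ker H$.*

*(ii) Assume that $|1+\gamma\sigma|\ne1$ for every non-zero root $\sigma$ of (2). Then a sequence generated by INNA with $\theta_k\to\theta^\star$ either converges at least geometrically, or satisfies $k^q(\theta_k-\theta^\star)\to w$ with $q$ and $w$ as in (i).*

The assumption in (ii) excludes at most $2P$ step-sizes. The proof is postponed to Appendix B.

With constant damping, the spirals described in [6] can thus affect the limiting direction only for exponentially convergent trajectories. Every slower trajectory has a limiting direction, even when (2) has non-real roots.

## 5 Conclusion

On analytic losses, slowly converging inertial trajectories follow exact power laws along fixed directions. We proved this for constant damping, and for the damping $\alpha/t$ with $\alpha$ large enough. In the latter case, Lipschitz fields replace the convexity and flatness assumptions of earlier analyses.

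The results have limits. Convergence to $\theta^\star$ is assumed, except in Corollary 3.2(i). The threshold $\alpha_0$ is not explicit, and we do not claim the result for $\alpha=3$. Our theorem for vanishing damping concerns continuous time only. Extending it to Nesterov's algorithm, and deciding whether one can take $\mathsf P=2\mathsf Q$, are natural next questions.

## Appendix A. Proof of Lemma 3.4

We prove the last assertion first. Put $x_1=-\log\varepsilon$ and $x_2=-\log e$. A sector is a planar cone in these variables, and $\varrho_\Lambda\to0$ means that the two linear forms defining its sides tend to $+\infty$. If $\varepsilon^{q_1}e^{q_2}$ is bounded there, then $q_1x_1+q_2x_2$ is a non-negative combination of these forms. So either $q_1=q_2=0$, or the monomial tends to $0$. In both cases, a function of the form (6) converges and $D_j\varphi\to0$.

Let $\pi$ be the parameter of the family. By the preparation theorem [13, 15], the domain splits into finitely many definable graphs $e=f(\pi,\varepsilon)$ and cylinders $f_1(\pi,\varepsilon)<e<f_2(\pi,\varepsilon)$. On each cylinder, $\varphi=0$ or
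$$\varphi=a_0|e-\vartheta|^r\,u\big(a_1,\dots,a_j,\ a_{j+1}|e-\vartheta|^{1/d},\ a_{j+2}|e-\vartheta|^{-1/d}\big).$$
Here $r\in\mathbb Q$, $d$ is a positive integer, and $\vartheta$ and the $a_i$ are definable functions of $(\pi,\varepsilon)$. The arguments of $u$ are bounded, and $u$ is analytic and non-vanishing near the closure of their range.

The exponents (3) of all these functions of $\varepsilon$ take finitely many values as $\pi$ varies. Let $\Lambda$ contain the positive ones. For fixed $\pi$ and small $\varrho_\Lambda$, each sector then lies in a single cylinder, and either $\vartheta=o(e)$ or $e=o(\vartheta)$.

In both cases $|e-\vartheta|$ has the form (6). So do $a_0|e-\vartheta|^r$ and the arguments of $u$, unless they vanish. These arguments are bounded, so the factor $u$ tends to a non-zero constant and its derivatives $D_1,D_2$ tend to $0$. Hence $\varphi$ is zero or has the form (6), with exponents in a finite set independent of $\pi$. ∎

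## Appendix B. Proof of Theorem 4.1

### B.1 Perturbed Gradient Curves

The next statement is essentially due to [8, 12]. We include a proof, following [12], for the form that we need.

**Proposition B.1.** *Let $f$ be analytic near $0\in\mathbb R^d$, with $f=O(\|x\|^3)$. There is a finite set $\Lambda\subset\mathbb Q\cap[3,\infty)$ with the following property. Let $\xi(t)\ne0$ be locally Lipschitz, tend to $0$ as $t\to\infty$, and satisfy*
$$\dot\xi=-\nabla f(\xi)+O(\|\xi\|\,\|\nabla f(\xi)\|).\tag{16}$$
*Then $t^{1/(l-2)}\xi(t)$ has a non-zero limit for some $l\in\Lambda$.*

*Proof.* **Characteristic exponents.** Write $x=r\omega$ with $\|\omega\|=1$. For a definable $C^1$ function $\varphi$ on a punctured ball, put $\mathsf R\varphi=r\partial_r\varphi$ and $\mathsf T\varphi=\|\nabla_\omega\varphi\|$.

Along a definable arc tending to $0$, we have $r\,d\omega/dr\to0$. If $\varphi\sim Kr^l$ on the arc, then $(l+o(1))\varphi=\mathsf R\varphi+o(\mathsf T\varphi)$. If also $\mathsf T\varphi=O(|\varphi|+|\mathsf R\varphi|)$, this gives $\mathsf R\varphi/\varphi\to l$.

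Let $\Lambda(\varphi)$ be the set of exponents of such arcs. By curve selection, it consists of the real limit values of $\mathsf R\varphi/\varphi$ at $0$ on the sets $\{\varphi\neq0,\ \mathsf T\varphi\le M(|\varphi|+|\mathsf R\varphi|)\}$, $M>0$. It is definable and contained in $\mathbb Q$, hence finite.

Take $\Lambda=\Lambda(f)$. On $\{f>0\}$, set $A=\mathsf Rf/f$, $B=\mathsf Tf/f$ and $G=(A^2+B^2)^{1/2}$. For each $M\ge1$, curve selection and (3) show that, near $0$, the set $\{B\le M(1+|A|)\}$ is a union of *zones* indexed by $l\in\Lambda$. On zone $l$,
$$|A-l|\le r^\delta,\qquad f\asymp r^l,$$
for some $\delta\in(0,1)$. In particular, $G\ge1$ near $0$.

**Choice of $l$.** By (16) and Grönwall's lemma, $\nabla f(\xi)$ does not vanish at large times, since $\xi$ would then be constant. So $f(\xi)$ eventually decreases strictly to $0$. Use the parameter $\tau$ with $d\tau=\|\nabla f\|\,dt/r$, and write primes for $d/d\tau$. For $j\ge0$,
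$$-(\log r)'=\frac AG+O(r),\qquad\|\omega'\|\le\frac BG+O(r),$$
$$\Big(\log\frac f{r^j}\Big)'=-\frac{A(A-j)+B^2}G+O\big(r(|A-j|+B)\big).\tag{17}$$
The first equation shows that $\tau\to\infty$, and (17) with $j=0$ gives $(\log f)'\le-1/2$. The Łojasiewicz gradient inequality bounds the remaining length of $\xi$ by a positive power of $f$. Hence $f\ge r^L$ eventually, for some $L$ exceeding all elements of $\Lambda$, and $r$ decays exponentially in $\tau$.

Take $M=L+1$. Outside the zones, (17) is at most $-B^2/(4G)$ for $0\le j\le L+1$. If $\xi$ eventually avoided all zones, we would get $f=O(r^{L+1})$, a contradiction. Let $l$ be the smallest index of a zone visited at arbitrarily late times, and put $F=f/r^l$. Eventually,
$$(\log F)'\le-\frac{B^2}{4G}+O(r^\delta).$$
So $F$ converges. Its limit $F_\infty$ is positive because $F\asymp1$ on zone $l$. All other zones are therefore eventually avoided.

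**Convergence of the direction.** Let $\varphi=F-F_\infty$, and take a rational $\eta>0$ below all positive elements of $\Lambda(\varphi)$. On $\{|\varphi|\ge r^\eta\}$, curve selection shows that $\mathsf T\varphi/|\varphi|\to\infty$ as $\varphi\to0$. By (3), there is $\vartheta\in(0,1)$ such that $\mathsf T\varphi\ge|\varphi|^\vartheta$ on this set when $\varphi$ is small.

Put $m=B/G\le B$ and $V=\varphi+\exp(-\nu\tau)$, with $\nu>0$ small. Eventually $V'\le-c'Bm$ for some $c'>0$, and $V$ decreases strictly to $0$. Since $\mathsf T\varphi=FB$, we also have $V^\vartheta=O(B+\exp(-\nu\vartheta\tau))$. Distinguishing whether $B\ge\exp(-\nu\vartheta\tau)$ gives
$$m\le-K\,(V^{1-\vartheta})'+\exp(-\nu\vartheta\tau).$$
Thus $m$ is integrable, and $\omega$ converges.

**The rate.** Both in zone $l$ and outside the zones,
$$|(\log r)'+1|+|1/G-1/l|=O(m+r^\delta),$$
which is integrable. Hence $r\exp(\tau)$ has a positive limit. Integrating $dt/d\tau=r^{2-l}/(FG)$ gives $tr^{l-2}\to1/(l(l-2)F_\infty)$. ∎

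### B.2 Reduction to Proposition B.1

We use a classical dichotomy (see [9]). Let $X_{k+1}=(S+o(1))X_k$ with $X_k\to0$, for a fixed matrix $S$. Then either $X_k$ decays geometrically, or its distance to the spectral subspace of the eigenvalues of modulus $1$ is $o(\|X_k\|)$.

To see this, split the spectrum at a radius $\rho$ that is not the modulus of an eigenvalue. In adapted norms, the ratio of the outer component to the inner one tends to $0$ or to $\infty$. Indeed, once it exceeds a given positive number at a late time, it grows geometrically until it is large, and stays large. In the first case $X_k=O(\rho^k)$, and in the second $\rho^k=O(\|X_k\|)$. Taking $\rho$ slightly above and slightly below $1$ gives the dichotomy.

Now let $\theta\to0$. The equations imply $v\to0$, both for DIN and for INNA. Put $\mathcal A=DX(0,0)$. For INNA, apply the dichotomy to $X(Z_k)$ with $S=I+\gamma\mathcal A$. For DIN, apply it to $X(Z(k))$ with $S=\exp\mathcal A$, and extend it to all $t$ by the variational equation.

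Equation (2) has no non-zero purely imaginary root, and $0$ is never a double root. So, under the assumptions of the theorem, the spectral subspace in question is $\ker\mathcal A=\ker H\times\{0\}$. Unless the convergence is exponential, $X\neq0$ and its distance to this subspace is $o(\|X\|)$. With $u=v-\beta g$, this says that $g=-\alpha u+o(\|u\|)$ and $(I-\Pi)u=o(\|u\|)$. Eventually, therefore,
$$g\ne0,\qquad v=O(\|g\|),\qquad\|g\|\le2\|\Pi g\|.\tag{18}$$

By the implicit function theorem, there is an analytic map $\mathsf h$ from a neighborhood of $0$ in $\ker H$ to $(\ker H)^\perp$, with $\mathsf h(x)=O(\|x\|^2)$ and $\nabla\mathcal J(x+\mathsf h(x))\in\ker H$. Put $f(x)=\mathcal J(x+\mathsf h(x))$. Then $f=O(\|x\|^3)$ and $\nabla f(x)=\nabla\mathcal J(x+\mathsf h(x))$.

With $x=\Pi\theta$ and $y=\theta-x-\mathsf h(x)$, we have
$$g=\nabla f(x)+Hy+O(\|\theta\|\|y\|).$$
Hence $y=O(\|g\|)$ and $\Pi g=\nabla f(x)+O(\|\theta\|\|g\|)$. By (18), $\|g\|=O(\|\nabla f(x)\|)=O(\|x\|^2)$.

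Set $\xi=\Pi(\theta+v/\alpha)$. Since $\xi-x=O(\|\nabla f(x)\|)$ and $\nabla^2f(0)=0$, we obtain
$$\xi\ne0,\qquad\theta=\xi+O(\|\xi\|^2),\qquad\Pi g=\nabla f(\xi)+O(\|\xi\|\|\nabla f(\xi)\|).$$

For DIN, $\dot\xi=-\Pi g/\alpha$, so $t\mapsto\xi(\alpha t)$ satisfies (16). For INNA, $\xi_{k+1}-\xi_k=-(\gamma/\alpha)\Pi g_k$. On the segment $[\xi_k,\xi_{k+1}]$, the gradient $\nabla f$ varies by $O(\|\xi_k\|\|\nabla f(\xi_k)\|)$. So the piecewise linear interpolation at times $k\gamma/\alpha$ satisfies (16) as well. Proposition B.1 concludes the proof, with $\mathsf Q=\{1/(l-2):l\in\Lambda\}$. ∎
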